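# Correlation Clustering with Similarity Queries: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $Q$ adaptive similarity queries, one can cluster $n$ objects with $O(\mathrm{OPT})+O(n^3/Q)$ disagreements. We ask what the best use of these queries is when constant factors are not ignored. For $n\ll Q\ll n^2$, we prove that the optimal additive error is
$$\Big(\frac{3-\sqrt5}{8}+o(1)\Big)\frac{n^3}{Q}.$$
The constant becomes $1/16$ if the budget need only hold in expectation. More generally, we determine the whole query–error curve of every perfectly clusterable instance, up to $o(n^3/Q)$. A single algorithm attains all these curves in time $O(Q)$. We also show that KwikCluster, stopped when its budget runs out, has error $3\,\mathrm{OPT}+(1+o(1))\,n^3/(6\sqrt3\,Q)$, and that this additive term is tight. KwikCluster is therefore not optimal, but in the worst case it misses by less than one percent.

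## 1 Introduction

In correlation clustering [3], each pair of $n$ objects is labelled similar or dissimilar. One seeks a partition that contradicts as few labels as possible, and the minimum is denoted by $\mathrm{OPT}$. Bressan, Cesa-Bianchi, Paudice and Vitale [7] study this problem when each label costs a query. Their algorithm ACC has expected error $3\,\mathrm{OPT}+O(n^3/Q)$ with $Q$ queries, and they show that the order $n^3/Q$ cannot be improved in general. Their variant ACCESS, whose budget holds in expectation, saves queries on some unions of cliques, depending on the clique sizes.

This suggests a sharper question. *Given the sizes of the clusters, what is the least error that $Q$ queries can buy, and is pivoting the way to buy it?*

The answer is not obvious even for $k$ equal cliques, which pivoting recovers with about $nk/2$ queries. Suppose we have only a fraction $w$ of that budget. Pivoting finds *some of the clusters on all the nodes*, and misses a fraction $\sqrt{1-w}$ of the similar pairs. We could instead find *all the clusters on some of the nodes*, and miss a fraction $1-w^2$. The second plan is better exactly when $w$ exceeds
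$$\varphi=\frac{\sqrt5-1}{2}.$$
We show that no adaptive algorithm beats the better of these two plans, and that their crossing point is the hardest instance of all.

### 1.1 Our contributions

A budget is *hard* if it holds on every run, and *expected* if it holds on average. The table omits terms $o(n^3/Q)$.

| Budget | Expected clustering error | Reference |
|---|---|---|
| hard | $\le 3\,\mathrm{OPT}+1.30\,n^3/Q$ | [7, Theorem 1] |
| hard | $\le 3\,\mathrm{OPT}+0.5\,n^3/Q$ | [10] |
| hard | $\le 3\,\mathrm{OPT}+0.09622\ldots n^3/Q$ | Theorem 3 |
| hard | $\le O(\mathrm{OPT})+0.09549\ldots n^3/Q$ | Theorem 2 |
| hard | $\ge 0.09549\ldots n^3/Q$, even if $\mathrm{OPT}=0$ | Theorem 4 |
| expected | $\le O(\mathrm{OPT})+0.0625\,n^3/Q$ | Theorem 2 |
| expected | $\ge 0.0625\,n^3/Q$, even if $\mathrm{OPT}=0$ | Theorem 4 |

The sharp constants come from an instance-wise result. In Section 3 we define an explicit function of the cluster sizes and the budget. Our algorithm ACCORD achieves this error on every union of cliques without knowing the sizes. No algorithm does better, even if it knows them.

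Since the lower bounds have $\mathrm{OPT}=0$, they hold whatever factor is allowed in front of $\mathrm{OPT}$. The factor we prove for ACCORD is larger than 3. If one insists on the factor 3, our results place the best hard-budget constant between $0.09549$ and $0.09623$, and we leave this gap open.

## 2 Related work

KwikCluster [1] repeatedly draws a uniform pivot from the residual graph and removes its closed neighbourhood as a cluster. Its expected error is at most $3\,\mathrm{OPT}$. Bonchi, García-Soriano and Kutzkov [5] choose the pivots within a small sample and let every node scan them. We use that idea too.

The closest work besides [7] is by García-Soriano, Kutzkov, Bonchi and Tsourakakis [10]. They stop KwikCluster when the budget is exhausted and prove the bound $3\,\mathrm{OPT}+n^3/(2Q)$, the best constant we know of. They also prove an additive lower bound $\Omega(n^3/(c^2Q))$ for approximation factor $c$. For $\mathrm{OPT}=0$, the lower bound of [7] is $\Omega(n^2/\sqrt Q)$. Garg, He and Papakonstantinou [11] show that error $\mathrm{OPT}+\varepsilon n^2$ requires $\Omega(n/\varepsilon^2)$ queries. None of these works determines a leading constant.

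Another line of work recovers a partition exactly [4, 8, 12, 13]. There, comparing a node with the largest clusters first is a known strategy; see Lutz et al. [13]. Firmani, Saha and Srivastava [9] study how recall grows with the number of queries in entity resolution. Our lower bound borrows from the majority problem [2, 14] the idea of tracking the imbalance of each component of the query graph.

**Preliminaries and notation.** The similar pairs form a graph on a set $V$ of $n$ nodes, and $N[v]$ is the closed neighbourhood of $v$. The error $\Delta$ of a clustering counts edges between clusters and non-edges within clusters. We write
$$q=Q/n,\qquad \theta=n/q,\qquad\text{so that}\qquad n\theta=n^3/Q .$$
All limits are taken as $q,\theta\to\infty$, and are uniform over inputs and algorithms. The index $p=2$ refers to a hard budget and $p=1$ to an expected one. We set
$$\gamma_2=\frac{\varphi^2}{4}=\frac{3-\sqrt5}{8},\qquad \gamma_1=\frac1{16}.$$
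Complete proofs are in the appendix.

## 3 The trade-off function

**Definition 1.** A *profile* $\mu$ is a list of reals $\mu_1\ge\dots\ge\mu_k>0$ with sum at most $n$. Let $R_j=n-\sum_{i<j}\mu_i$. A *schedule* is a list $1\ge z_1\ge\dots\ge z_k\ge0$. Its *price* and *loss* are
$$c(z)=\sum_j z_jR_j,\qquad L_p(z)=\frac12\sum_j(1-z_j^p)\,\mu_j^2 .$$
The *trade-off function* is $D_p(\mu,Q)=\min\{L_p(z): z\text{ a schedule},\ c(z)\le Q\}$.

To interpret this, let every node try the clusters from largest to smallest, and let $z_j$ be the probability that it is allowed to go as far as cluster $j$. The price is then the expected number of queries. Two nodes of cluster $j$ are joined with probability $z_j^2$ if they decide independently. They are joined with probability $z_j$ if all nodes share one random choice, but then the number of queries is no longer concentrated.

**Theorem 1.**

(a) *Every profile satisfies $D_p(\mu,Q+n)\le\gamma_p\,n^3/Q$.*

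(b) *Let $\mu$ split $n$ into $k$ parts differing by at most one, where $2Q/(nk)\to w\in(0,1)$. Then*
$$D_2(\mu,Q)=\big(\min\{\sqrt{1-w},\,1-w^2\}+o(1)\big)\frac{n^2}{2k},\qquad D_1(\mu,Q)=(1-w+o(1))\frac{n^2}{2k}.$$
*In particular, (a) is asymptotically attained at $w=\varphi$ for $p=2$, and at $w=1/2$ for $p=1$.*

## 4 The ACCORD algorithm

ACCORD (active correlation clustering with ordering) takes its pivots from KwikCluster, sorts them by estimated cluster size, and follows an optimal schedule.

> **Algorithm 1: ACCORD**
>
> **Parameters:** budget $Q$, type $p\in\{1,2\}$, accuracy $\delta\in(0,1/10)$.
>
> 1. Draw $T=\lceil q/\delta^2\rceil$ independent uniform nodes and query all pairs among them. In the order drawn, make a node a pivot unless it equals or is adjacent to an earlier pivot.
> 2. For the pivots $\pi_1,\pi_2,\dots$, write $B_j=N[\pi_j]\setminus\bigcup_{i<j}N[\pi_i]$ and $O_j=N[\pi_j]\setminus B_j$. Query $m=\lceil q\sqrt\theta\rceil$ new independent uniform nodes against all pivots. Let $\hat b_j$ and $\hat o_j$ be $n/m$ times the number of samples in $B_j$ and $O_j$.
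> 3. Keep the pivots with $\hat o_j<\hat b_j$. Renumber them by nonincreasing $\hat b_j$, each retaining its sets $B_j,O_j$.
> 4. Compute a schedule $z$ attaining $D_p(\hat b,(1-\delta)Q)$.
> 5. Give each node a uniform $\xi_v\in(0,1]$. These are independent if $p=2$ and all equal if $p=1$.
> 6. For $j=1,2,\dots$, query $\pi_j$ against each unassigned $v$ with $\xi_v\le z_j$, and assign $v$ to cluster $j$ if $v\in N[\pi_j]$. If $p=2$, halt once $Q$ queries have been made in total.
> 7. Output the clusters, with the unassigned nodes as singletons.

**Theorem 2.** *If $q$ and $\theta$ are large enough in terms of $\delta$, then ACCORD respects its budget and runs in time $O(Q)$, in expectation if $p=1$. On every graph,*
$$\mathbb E[\Delta]\le 50\,\mathrm{OPT}+(\gamma_p+O(\delta))\,n^3/Q .$$
*On a disjoint union of cliques with profile $\mu$,*
$$\mathbb E[\Delta]\le D_p(\mu,Q)+O(\delta)\,n^3/Q .$$

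Letting $\delta\to0$ slowly turns $O(\delta)$ into $o(1)$. We have not optimized the factor 50.

**Proof sketch.** Reordering is harmless when the neighbourhoods of the pivots are disjoint. In general, steps 3 and 6 do damage of order $\sum_j|B_j||O_j|$. The expectation of this sum is at most the expected number of edges cut by KwikCluster, hence at most $3\,\mathrm{OPT}$. The remaining error is the loss of the schedule, which Theorem 1 bounds.

### 4.1 KwikCluster with a budget

*Budgeted KwikCluster*, called QECC in [10], runs KwikCluster as long as it can pay for a full round. It then outputs the residual nodes as singletons.

**Theorem 3.** *On every graph, budgeted KwikCluster satisfies*
$$\mathbb E[\Delta]\le3\,\mathrm{OPT}+\Big(\frac1{6\sqrt3}+o(1)\Big)\frac{n^3}{Q}.$$
*The additive term is attained on $\lfloor3q\rfloor$ cliques of nearly equal size.*

The ratio of this constant to $\gamma_2$ is $1.0076\ldots$. On individual instances the ratio to the optimal error is unbounded: on equal cliques it is $\sqrt{1-w}/(1-w^2)$ for $\varphi<w<1$.

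## 5 Lower bounds

**Theorem 4.** *Let $\mu$ be an integer profile with sum $n$. Partition $V$ uniformly at random into cliques $C_1,\dots,C_k$ of sizes $\mu_1,\dots,\mu_k$. Every randomized adaptive algorithm with a budget $Q$ of type $p$, even one that knows $\mu$, satisfies*
$$\mathbb E[\Delta]\ge D_p(\mu,Q)-o(n^3/Q).$$
*Hence every such algorithm has expected error at least $(\gamma_p-o(1))\,n^3/Q$ on some input with $\mathrm{OPT}=0$.*

**Proof sketch.** Let $z_j$ be the fraction of a spanning tree of $C_j$ that the algorithm discovers. For $i<j$, reveal everything except how $C_i\cup C_j$ is split. A martingale shows that about $\mu_j\max\{z_i,z_j\}$ queries must join $C_i$ to $C_j$. Different pairs of cliques account for different queries, so these bounds add up. An exchange argument then turns $z$ into a schedule with essentially that total price and no larger loss.

## References

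[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] L. Alonso, E. Reingold, R. Schott. The average-case complexity of determining the majority. *SIAM J. Comput.*, 1997.

[3] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[4] H. Black, A. Mazumdar, B. Saha. Learning partitions with optimal query and round complexities. COLT 2025.

[5] F. Bonchi, D. García-Soriano, K. Kutzkov. Local correlation clustering. arXiv:1312.5105.

[6] R. Boyer, J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.

[7] M. Bressan, N. Cesa-Bianchi, A. Paudice, F. Vitale. Correlation clustering with adaptive similarity queries. NeurIPS 2019.

[8] D. Chakrabarty, A. Dudeja, D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.

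[9] D. Firmani, B. Saha, D. Srivastava. Online entity resolution using an oracle. *PVLDB*, 2016.

[10] D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis. Query-efficient correlation clustering. WWW 2020.

[11] S. Garg, S. He, P. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.

[12] X. Liu, S. Mukherjee. Tight query complexity bounds for learning graph partitions. COLT 2022.

[13] Q. Lutz, É. de Panafieu, M. Stein, A. Scott. Active clustering for labeling training data. NeurIPS 2021.

[14] M. Saks, M. Werman. On computing majority by comparisons. *Combinatorica*, 1991.

# APPENDIX

## A Probability bounds

We use Azuma's inequality: a submartingale with increments at most $c$ in absolute value satisfies
$$\Pr(Z_k\le Z_0-x)\le e^{-x^2/(2kc^2)}.$$
It applies in particular to centred sums of independent indicators.

Also, a binomial variable with integer mean $b\ge1$ equals $b$ with probability at least $1/(4b)$. Indeed, $b$ is its mode, and by Markov's inequality it is below $2b$ with probability at least $1/2$.

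## B Supplementary material for Section 3

**Lemma 1.**

(a) *Some optimal schedule has the form $(1,\dots,1,\zeta,\dots,\zeta,0,\dots,0)$.*

(b) *For $x\ge0$ we have $D_p(\mu,Q)\le D_p(\mu,Q+x)+4xn^3/Q^2$.*

*Proof.* (a) The schedules form a simplex whose vertices are the indicators of prefixes. Its intersection with the half-space $c(z)\le Q$ has all its vertices on edges of the simplex, and $L_p$ is concave.

(b) Take a schedule with price in $(Q,Q+x]$. Its first $h=\lfloor Q/(2n)\rfloor$ entries cost at most $Q/2$. Multiplying the other entries by a suitable factor, at least $1-2x/Q$, lowers the price to $Q$. The loss grows by at most
$$\frac{2x}Q\sum_{j>h}\mu_j^2\le\frac{2x}Q\cdot\frac{n^2}{h+1}\le\frac{4xn^3}{Q^2}.\qquad\square$$

### B.1 A continuous formulation

Fix a scale $\kappa>0$. Define a nondecreasing step function $s$ on $(0,1]$ by setting $s(u)=\mu_j/\kappa$ when $R_j-\mu_j<nu\le R_j$, and $s(u)=0$ elsewhere. For a nondecreasing $z:(0,1]\to[0,1]$ that vanishes where $s$ does, put
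$$\ell_p(z)=\int_0^1 s\,(1-z^p)\,du,\qquad C(z)=\int_0^1\frac{2uz}{s}\,du\qquad(0/0=0).$$

The integral of $n^2u/(\kappa s)$ over the $j$-th interval is $R_j-\mu_j/2$. So a schedule, viewed as a step function, has
$$L_p=\frac{n\kappa}{2}\ell_p,\qquad c\ge \frac{n^2}{2\kappa}C.$$
Conversely, a function $z$ gives the schedule $z_j=z(R_j/n)$, for which
$$L_p\le \frac{n\kappa}{2}\ell_p,\qquad c\le \frac{n^2}{2\kappa}C+n.$$
The last bound holds because $z_1R_1\le n$, while for $j\ge2$ we have $z\ge z_j$ on the $(j-1)$-th interval and $R_j\le R_{j-1}-\mu_{j-1}/2$.

### B.2 Proof of Theorem 1(a)

Let $w=2\kappa Q/n^2$. By B.1, it suffices to find $z$ with $C(z)\le w$ and $w\,\ell_p(z)\le4\gamma_p$, for any one choice of $\kappa$.

**Hard budget.** We use $\varphi^2=1-\varphi$ throughout. If $C(\mathbf 1_{s>0})\le w$, zero loss is achievable. Otherwise choose $y$ with $C(\mathbf 1_{(y,1]})=w$. Then $s(y)>0$, and we rescale so that $s(y)=1$. The quantities
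$$\alpha=\int_0^y(1-s)\,du,\qquad\beta=\int_y^12u(1-1/s)\,du$$
are nonnegative. The function $\mathbf 1_{(y,1]}$ has loss $y-\alpha$, and $w=1-y^2-\beta$.

We are done unless $w(y-\alpha)>\varphi^2$, so assume this. Then
$$3/8<\varphi^2<yw\le y(1-y^2)<0.385,$$
which gives $y>1/2$ and $w<3/4$.

*The profile must be nearly flat.* By concavity,
$$y=\sqrt{1-w-\beta}\le\sqrt{1-w}-\frac{\beta}{2\sqrt{1-w}},\qquad w\sqrt{1-w}\le\varphi^2+(\varphi-\tfrac12)(w-\varphi).$$
Substituting into $w(y-\alpha)>\varphi^2$ yields
$$w\alpha+\frac{w\beta}{2\sqrt{1-w}}<(\varphi-\tfrac12)(w-\varphi).$$
Hence $w>\varphi$, so $w/\sqrt{1-w}>1$, and
$$2\varphi\alpha+\beta<(2\varphi-1)(w-\varphi).\tag{1}$$

*On such a profile we serve only some of the nodes.* Write $\alpha=\alpha_1+\alpha_2$, where $\alpha_1$ comes from $\{0.7\le s\le1\}$ and $\alpha_2$ from $\{s<0.7\}$. Put $\zeta=w-1.1\alpha_1$. By (1) we have $w-\varphi>5\alpha$. Therefore $\varphi<\zeta<3/4$ and $7/16<1-\zeta^2<\varphi$. Define
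$$z=0\text{ on }\{s<0.7\},\qquad z=\zeta\text{ on }\{0.7\le s\le1/\varphi\},\qquad z=1\text{ on }\{s>1/\varphi\}.$$

In $C(z)-\zeta=\int2u(z/s-\zeta)\,du$, the integrand is positive only where $0.7\le s<1$. There it is at most $2yw(1-s)/0.7\le1.1(1-s)$. Thus $C(z)\le\zeta+1.1\alpha_1=w$.

Next, $s(1-z^2)-(1-\zeta^2)$ is at most:

- $s-7/16\le1-s$, where $s<0.7$;
- $-\frac7{16}(1-s)$, where $0.7\le s\le1$;
- $\varphi s(1-1/s)\le2u(1-1/s)$, where $1<s\le1/\varphi$, since there $u>y>1/2$;
- $0$, where $s>1/\varphi$.

Also $1-\zeta^2\le1-w^2+1.65\alpha_1$, and $1.65-7/16<2\varphi$. Integrating and using (1),
$$\ell_2(z)\le1-w^2+2\varphi\alpha+\beta<1-w^2+(2\varphi-1)(w-\varphi)\le\varphi^2/w .$$
The last step holds because $\varphi^2/w+w^2-1$ is convex, vanishes at $\varphi$, and has slope $2\varphi-1$ there.

**Expected budget.** For $\lambda>0$, let $y$ minimize
$$F_\lambda(y)=\int_0^ys\,du+\lambda\int_y^1\frac{2u}{s}\,du$$
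over the closure of $\{s>0\}$. Within that set, $s-2\lambda u/s$ has nonpositive integral over every $[y',y]$ and nonnegative integral over every $[y,y']$.

Take nonnegative combinations of these inequalities. Use the nondecreasing weight $s$ below $y$ and the nonincreasing weight $1/s$ above $y$. This gives
$$\int_0^ys^2\,du\le\lambda y^2,\qquad\lambda\int_y^1\frac{2u}{s^2}\,du\le1-y .$$
By Cauchy–Schwarz, applied to each integral and then to the sum,
$$F_\lambda(y)\le\sqrt{y\cdot\lambda y^2}+\sqrt{(1-y)\cdot\lambda(1-y^2)}\le\sqrt\lambda .$$
Both $\ell_1$ and $C$ are affine in $z$. By Lagrangian duality, some mixture of the functions $\mathbf 1_{(y,1]}$ has $C\le w$ and
$$\ell_1\le\sup_{\lambda\ge0}(\sqrt\lambda-\lambda w)=\frac1{4w}.\qquad\square$$

### B.3 Proof of Theorem 1(b)

Take $\kappa=n/k$. Then $s=1+o(1)$ uniformly, so by B.1 it suffices to treat $s\equiv1$. The upper bounds come from $z\equiv w$ and $z=\mathbf 1_{(\sqrt{1-w},1]}$.

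For $p=1$, Chebyshev's integral inequality gives $C(z)\ge\int z\,du=1-\ell_1(z)$, as required.

For $p=2$, Lemma 1(a) lets us assume that $z=1$ on $(1-x_1,1]$, that $z=\zeta\in(0,1)$ on $(1-x_2,1-x_1]$, and that $z=0$ elsewhere. Here $0\le x_1\le x_2\le1$. With $\ell=\ell_2(z)$,
$$1-\ell=(1-\zeta^2)x_1+\zeta^2x_2,\qquad C=(1-\zeta)(2x_1-x_1^2)+\zeta(2x_2-x_2^2).$$
We must show that $C\ge\min\{1-\ell^2,\sqrt{1-\ell}\}$, and we may assume $0<\ell<1$. For fixed $\zeta$ and $\ell$, the function $C$ is concave on a segment of pairs $(x_1,x_2)$. So only three boundary cases remain.

- If $x_1=x_2$, then $C=1-\ell^2$.
- If $x_1=0$, then $C=\sqrt{1-\ell}\,\sqrt{x_2}\,(2-x_2)$ with $x_2\in[1-\ell,1]$. This is concave in $x_2$.
- If $x_2=1$, then $C=1-\ell^2/\big((1-\zeta)(1+\zeta)^2\big)$ with $\zeta\in[0,\sqrt{1-\ell}]$. The denominator is log-concave in $\zeta$.

In the last two cases the minimum is at an endpoint, where $C$ equals $1-\ell^2$ or $\sqrt{1-\ell}$. $\square$

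## C Supplementary material for Section 4

KwikCluster can be run by drawing independent uniform *candidates* from $V$ and skipping those already removed. Step 1 of ACCORD finds the pivots among the first $T$ candidates, and the sets $B_j$ are their clusters. Let $b_j=|B_j|$ and $o_j=|O_j|$.

The next lemma is from [10, Lemma 3.3]. We include a short proof.

**Lemma 2.** *On a graph with $u$ nodes, after $r$ pivots or $r$ candidates, the expected number of residual edges is at most $u^2/(2r+2)$. In particular, a budget $b$ leaves at most $u^3/(2b)$ edges in expectation.*

*Proof.* A step that starts with $M$ edges removes at least $2M/u$ nodes in expectation. The number of edges never increases, and $r+1$ steps remove at most $u$ nodes. Finally, a budget $b$ pays for $\lfloor b/u\rfloor$ pivots. $\square$

**Lemma 3.** *Summing over all pivots of step 1, $\mathbb E\sum_jb_jo_j\le3\,\mathrm{OPT}$ and $\mathbb E\sum_jo_j\le3\,\mathrm{OPT}\cdot T/n$.*

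*Proof.* Let $V_t$ be the residual set before candidate $t$. For $v\in V_t$, let $o_t(v)=|N[v]\setminus V_t|$. Given the past, $v$ becomes a pivot at step $t$ with probability $1/n$. It is removed at step $t$ with probability $|N[v]\cap V_t|/n$. Therefore
$$\mathbb E\sum_jb_jo_j=\mathbb E\sum_{t\le T}\sum_{v\in V_t}o_t(v)\frac{|N[v]\cap V_t|}{n}=\mathbb E\sum_{t\le T}\ \sum_{v\in V_t\setminus V_{t+1}}o_t(v).$$
The last sum counts distinct edges cut by the complete run of KwikCluster, so its expectation is at most $3\,\mathrm{OPT}$ by [1]. Likewise $\mathbb E\sum_jo_j=\frac1n\sum_{t\le T}\mathbb E\sum_{v\in V_t}o_t(v)$, and each inner sum counts distinct cut edges. $\square$

### C.1 Proof of Theorem 2

Fix $\delta$. Note that $T/m\to0$, that $n/m\le\sqrt\theta$, and that steps 1 and 2 use at most $T^2+Tm=o(Q)$ queries. By Lemma 1(a) and prefix sums, step 4 takes time $O(T^2)$. Step 6 takes time linear in $n+T$ plus its number of queries, if we maintain a list of the nodes still scanning. So the time bound follows from the query bound below.

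**Estimation errors.** For each pivot, kept or not, let
$$e_j=|\hat b_j-b_j|+|\hat o_j-o_j|,\qquad x_j=b_jo_j+e_j^2/\delta,\qquad X=\sum_jx_j .$$
Given the pivots, $\hat b_j$ and $\hat o_j$ are unbiased, with variances at most $b_jn/m$ and $o_jn/m$. Lemma 3 and Cauchy–Schwarz give
$$\mathbb E X\le(3+o(1))\,\mathrm{OPT}+o(n\theta),\qquad \mathbb E\sum_j|\hat b_j-b_j|\le n\sqrt{T/m}=o(n).\tag2$$
A discarded pivot has $b_j\le o_j+e_j$, and hence $b_j^2\le2b_jo_j+e_j^2\le2x_j$. A kept pivot has $o_j\le b_j+e_j$, and hence
$$o_j^2\le2x_j,\qquad(b_j+o_j)^2\le b_j^2+4x_j\le(1+\delta)\hat b_j^2+6x_j.\tag3$$

**Reordering.** Let $\mathcal P$ be the clustering formed by all the $B_j$ and singletons. By [1] and Lemma 2, its expected error is at most $3\,\mathrm{OPT}+\delta^2n\theta/2$.

Let $\mathcal P'$ assign each node $v$ to the first kept pivot $\pi_j$, in the new order, with $v\in N[\pi_j]$. All other nodes are singletons. We count the pairs on which $\mathcal P$ and $\mathcal P'$ differ.

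- Cluster $j$ of $\mathcal P'$ joins at most $o_j(b_j+o_j)\le3x_j$ new pairs.
- If $\pi_i$ is discarded, $B_i$ contains at most $x_i$ pairs.
- If $\pi_i$ is kept and $b_i>2\hat b_i$, then $b_i<2e_i$, so $B_i$ contains at most $2x_i$ pairs.
- In any other $B_i$, a pair is separated only if an endpoint moves to an earlier kept pivot $\pi_j$. That endpoint lies in $O_j$ and separates at most $b_i\le2\hat b_i\le2\hat b_j$ pairs. The total charged to $j$ is at most $2o_j\hat b_j\le2o_jb_j+o_j^2+e_j^2\le4x_j$.

Thus $\Delta(\mathcal P')\le\Delta(\mathcal P)+9X$.

**Following the schedule.** Ignore the halting rule for now, and condition on steps 1–4. Since $z$ is nonincreasing, output cluster $j$ consists of the nodes in cluster $j$ of $\mathcal P'$ with $\xi_v\le z_j$. Each pair of that cluster survives with probability $z_j^p$. By (3), the expected additional error is at most
$$(1+\delta)D_p(\hat b,(1-\delta)Q)+3X .$$

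**Bounding the number of queries.** Under the same conditioning, the expected number of queries in step 6 is at most
$$\sum_jz_j\Big(n-\sum_{i<j}b_i\Big)\le(1-\delta)Q+T\sum_i|\hat b_i-b_i| .$$
By (2), the last term has expectation $o(Q)$. This proves the budget for $p=1$.

For $p=2$, the count is conditionally a sum of $n$ independent variables in $[0,T]$. Its variance is at most $nT^2=o(Q^2)$. By the inequalities of Markov and Chebyshev, the halting rule fires with probability $o(1)$. When it does, the first $h=\lfloor q/2\rfloor$ pivots have been fully processed. By (3), halting therefore adds at most
$$\sum_{j>h}\hat b_j^2+3X\le2n\theta+3X$$
errors. Its expected cost is at most $o(n\theta)+3\,\mathbb EX$.

Collecting the terms, of which $15\,\mathbb EX$ is bounded by (2), we get
$$\mathbb E[\Delta]\le50\,\mathrm{OPT}+(1+\delta)\,\mathbb ED_p(\hat b,(1-\delta)Q)+O(\delta)n\theta.\tag4$$
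Theorem 1(a) now gives the first bound.

**Unions of cliques.** Let $\tilde\mu_i$ be the estimated size of the $i$-th largest clique, or $0$ if that clique has no pivot. All the $O_j$ are empty, so $\hat b$ is the sorted list of the nonzero $\tilde\mu_i$.

Take an optimal schedule for $(\mu,Q)$ and set to zero its entries with $\mu_j<\delta\theta$. Call the result $z$. This adds at most $\delta n\theta/2$ to the loss. Only the first $K$ entries can be nonzero, where $K\le q/\delta$ is the number of cliques of size at least $\delta\theta$.

Apply $z$ to the profile $\hat b$, truncating it if necessary. By the rearrangement inequality, the loss is at most $\frac12\sum_j(1-z_j^p)\tilde\mu_j^2$. Since $\mathbb E\tilde\mu_j^2\le\mu_j^2+\mu_jn/m$, the expected loss is at most $D_p(\mu,Q)+O(\delta)n\theta$.

Sorting can only increase prefix sums, so the price is at most $Q+Y$, where $Y=K\sum_{i\le K}|\tilde\mu_i-\mu_i|$. Each of the first $K$ cliques lacks a pivot with probability at most $e^{-\delta\theta T/n}\le e^{-1/\delta}$. Together with (2), this gives
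$$\mathbb EY\le(Q/\delta)\big(e^{-1/\delta}+o(1)\big)=O(\delta Q).$$
By Lemma 1(b), $\mathbb ED_p(\hat b,(1-\delta)Q)\le D_p(\mu,Q)+O(\delta)n\theta$. Since $D_p(\mu,Q)=O(n\theta)$, inequality (4) gives the second bound. $\square$

### C.2 Proof of Theorem 3

The error is at most that of the complete run of KwikCluster plus the number of residual edges. We bound the latter.

**A potential.** Let $g(x)=\sqrt{1-x}$ for $0\le x\le2/3$, and $g(x)=2/(3\sqrt3\,x)$ for $x\ge2/3$. The function $g$ is decreasing, and $g(x)\ge\sqrt{1-x}$ on $[0,1]$. The function $xg(x)$ is concave and nondecreasing. Define
$$W(M,v,b)=M\,g(4Mb/v),\qquad W(0,0,b)=0 .$$
As a function of $(M,v)$, $W$ is concave, nondecreasing and homogeneous of degree one. Moreover,
$$W\le\min\Big\{M,\frac{v}{6\sqrt3\,b}\Big\},\qquad W(M,v,0)=M.$$

**One round.** Suppose the residual graph has $u$ nodes and $M$ edges, with $\varepsilon=2M/u^2\le1/4$. Let $d$ be the degree of the random pivot, so that $\mathbb Ed=\varepsilon u$. Put $S=\mathbb E(d+1)^2$. Let $u',M'$ be the counts after the round, and let $b'=\max\{b-u,0\}$. We claim that
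$$\mathbb E\,W(M',u'^3,b')\le W(M,u^3,b)+9MS/u^2.\tag5$$

The number of edges removed is at least half the sum of the degrees of the removed nodes. Hence $\mathbb E[M-M']\ge\frac12\mathbb E[d(d+1)]$. It follows that
$$\mathbb EM'\le(1-\varepsilon)M,\qquad S\le4\,\mathbb E[M-M']+1.\tag6$$
Also $\mathbb Eu'^3\le u^3(1-3\varepsilon+3S/u^2)$.

Let $\rho=\sqrt{1-2\varepsilon}$. We have $1-\varepsilon\le\rho(1+\varepsilon^2)$, $\rho^3\ge\max\{1-3\varepsilon,1/3\}$ and $\varepsilon^2\le S/u^2$. By Jensen's inequality, monotonicity and homogeneity,
$$\mathbb E\,W(M',u'^3,b')\le(1+9S/u^2)\,W(\rho M,\rho^3u^3,b').$$
Put $x=4Mb/u^3$ and $x'=1-(1-x)/\rho^2$. Then $W(\rho M,\rho^3u^3,b')=M\rho\,g(\max\{x',0\})$. So (5) follows once we show $\rho\,g(\max\{x',0\})\le g(x)$.

- If $x'\le2/3$, the left side is at most $\rho\sqrt{1-x'}=\sqrt{1-x}\le g(x)$.
- If $x'>2/3$, then $x=1-\rho^2+\rho^2x'>2/3$, and we need $\rho x\le x'$. This reads $\rho(1-\rho^2)\le x'(1-\rho^3)$. It holds because $(\rho+\rho^2)/(1+\rho+\rho^2)\le2/3$.

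**The whole run.** Fix $\delta\in(0,1/10)$, and let $M_0$ be the number of edges after $\lfloor\delta q\rfloor$ rounds. By Lemma 2, $\mathbb EM_0\le n\theta/(2\delta)$. So the event $M_0>n^2/\sqrt q$ has probability $o(1)$. On that event, Lemma 2 bounds the conditional expectation of the final number of edges by $O(n\theta)$. This contributes $o(n\theta)$.

Otherwise, start a counter $b=(1-3\delta)Q$ and update it as in (5), until $b=0$ or $u<\delta n$. These rounds cost at most $(1-3\delta)Q+n$ queries, so at least $\delta Q$ remain afterwards. In each of them, $M/u^2\le1/(\delta^2\sqrt q)=o(1)$. Thus (5) applies, and by (6) its error terms have total expectation
$$o(1)\,(4\,\mathbb EM_0+n)=o(n\theta).$$

If we stop with $b=0$, the number of edges equals $W$. If we stop with $u<\delta n$, the remaining budget leaves at most $\delta^2n\theta/2$ edges in expectation, by Lemma 2. Altogether, the expected number of residual edges is at most
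$$\frac{n^3}{6\sqrt3\,(1-3\delta)Q}+\frac{\delta^2}2n\theta+o(n\theta).$$
As $\delta$ is arbitrary, the upper bound follows.

**Tightness.** On $k=\lfloor3q\rfloor$ nearly equal cliques, removing all but a fraction $y$ of them takes $(1-y^2+o(1))\,nk/2$ queries. The budget runs out at $y=1/\sqrt3+o(1)$. The error is then $(y+o(1))\,n^2/(2k)=(1+o(1))\,n^3/(6\sqrt3\,Q)$. $\square$

## D Supplementary material for Section 5

The input is drawn as in Theorem 4, and we assume no pair is queried twice. For a union $B$ of cliques, let $P_B$ be $|B|$ minus the number of components that the positive answers form on $B$. Write $P_j=P_{C_j}$.

### D.1 The queries between two cliques

**Lemma 4.** *Fix $\eta\in(0,1/2)$. Let $A=C_i$ have size $a$. Let $B$, of size $b$, be either another clique with $b\le a$, or a union of other cliques with $b\le\eta a$; the indices are fixed in advance. Let $N$ be the number of queries between $A$ and $B$. If $b$ is large enough in terms of $\eta$, every algorithm satisfies*
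$$\mathbb E\Big[\big(\max\{\tfrac baP_A,\,P_B\}-N\big)^+\Big]\le6\eta b .$$

*Proof.* Condition on the algorithm's random bits and on all cliques outside $U=A\cup B$. Only queries inside $U$ now have unknown answers.

We work in the *product model*, where each node of $U$ lies in $B$ independently with probability $r=b/(a+b)$. The true model is obtained by conditioning on $|B|=b$, which has probability at least $1/(4b)$. Hence events of probability $e^{-\Omega_\eta(b)}$ in the product model have probability $o(1)$ in the true model. We show that, outside such events, $|B|=b$ implies
$$N\ge\max\{\tfrac baP_A,P_B\}-5\eta b.$$
This suffices because the maximum is at most $b$.

**Case 1: $B$ is a clique and $t=b/a\in(\eta,1]$.** Consider the graph of all queries made inside $U$, whatever their answers. The answers split each component into two sides, one in $A$ and one in $B$; a side may be empty. The *imbalance* $d\ge0$ of a component is the difference between the sizes of its sides.

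Given the answers, the components are oriented independently, and the larger side lies in $A$ with probability $1/(1+t^d)$. Give a component the weight
$$\psi(d)=\frac{t^{\max\{d,1\}}}{1+t^d}.$$
Let $\Psi$ be the total weight. Let $Z$ be $\Psi$ plus the number of negative answers to queries that joined two components. Initially $Z=(a+b)\psi(1)=b$.

We claim that $Z$ is a submartingale. Queries within a component change nothing. Consider a query joining components of imbalances $d\ge e$.

If $e=0$, the new imbalance is $d$, and the answer is negative with probability $1/2\ge\psi(0)$.

If $e\ge1$, put $H=(1+t^d)(1+t^e)$. The two larger sides lie in the same clique with probability $(1+t^{d+e})/H$. They lie in different cliques with probability $(t^d+t^e)/H$, which is no larger. A negative answer is one of these two events, so it has probability at least $(t^d+t^e)/H$. The expected weight of the new component is
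$$\frac{1+t^{d+e}}H\psi(d+e)+\frac{t^d+t^e}H\psi(d-e)=\frac{t^{d+e}+t^{\max\{d,e+1\}}}{H}\ge\frac{2t^{d+e}}H .$$
Since $\psi(d)+\psi(e)=(t^d+t^e+2t^{d+e})/H$, the claim follows.

There are fewer than $a+b\le2b/\eta$ joining queries, and each changes $Z$ by at most 2. By Azuma's inequality, at the end $N\ge b-\Psi-\eta b$, except with probability $e^{-\Omega_\eta(b)}$.

Let $Y_A$ and $Y_B$ count the final components that meet $A$ and $B$, respectively. Given all answers, a component meets $B$ with probability at least $\psi(d)$, and meets $A$ with probability at least $\psi(d)/t$. The components are independent. So, outside another event of probability $e^{-\Omega_\eta(b)}$,
$$\Psi\le\min\{tY_A,Y_B\}+\eta b.$$
When $|B|=b$, we have $Y_A\le a-P_A$ and $Y_B\le b-P_B$. Therefore $N\ge\max\{tP_A,P_B\}-2\eta b$.

**Case 2: $b\le\eta a$.** Expose whether a node is in $A$ or $B$ when it first appears in a query inside $U$. If it is in $B$, give it the next label from a uniformly shuffled list of the $b$ clique labels of $B$, listed with multiplicity. Stop if a label is needed and none is left. Conditioned on $|B|=b$, this reproduces the true run.

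Let $F$ count the exposed nodes, and let $Y$ count those in $B$. A query that exposes $f\in\{1,2\}$ nodes joins $A$ to $B$ with conditional probability at least $fr(1-r)$. Hence
$$\exp\big((1-e^{-\eta})r(1-r)F-\eta N\big)\qquad\text{and}\qquad\exp\big(\eta Y-(e^\eta-1)rF\big)$$
are supermartingales starting at 1. Except with probability $2e^{-\eta^2b}$, both end below $e^{\eta^2b}$. Using $r\le\eta$ and $rF\le b$, we then get
$$N\ge rF-3\eta b,\qquad Y\le rF+2\eta b.$$
When $|B|=b$, we have $P_B\le Y$ and $\frac baP_A\le rP_A+\eta b\le rF+\eta b$. The required bound follows. $\square$

### D.2 From arbitrary progress to a schedule

For any $z\in[0,1]^k$, define $L_p(z)$ as before, and let
$$\Phi(z)=\sum_{i<j}\mu_j\max\{z_i,z_j\}.$$

**Lemma 5.** *If $\sum_j\mu_j=n$, then $L_p(z)\ge D_p(\mu,\Phi(z)+n)$ for every $z\in[0,1]^k$.*

*Proof.* Suppose $z_i=x<y=z_{i+1}$. Let $\lambda=\mu_{i+1}/\mu_i$, and replace these two entries by $(x',x)$, where $x'=x+\lambda(y-x)$.

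This does not increase $\Phi$. Since $x'\le y$, the term $(i,i+1)$ does not grow. For the same reason, neither does the sum of the terms $(i,j)$ and $(i+1,j)$, for any $j>i+1$. For $h<i$, the function $f=\max\{z_h,\cdot\}$ is convex, so
$$\mu_if(x')+\mu_{i+1}f(x)\le\mu_if(x)+\mu_{i+1}f(y).$$

Nor does it increase $L_p$. The sum $\sum_j\mu_j^2z_j^p$ grows by $\mu_{i+1}(\mu_i-\mu_{i+1})(y-x)$ if $p=1$, and by $2x$ times this amount if $p=2$.

The replacement makes the vector lexicographically larger. So the lexicographically largest point $z^*$ of the compact set
$$\{z'\in[0,1]^k:\ \Phi(z')\le\Phi(z),\ L_p(z')\le L_p(z)\}$$
is a schedule. Finally, $\Phi(z^*)=\sum_iz_i^*(R_i-\mu_i)\ge c(z^*)-n$. $\square$

### D.3 Proof of Theorem 4

**Accounting for guesses.** The algorithm may join nodes without evidence, so we append a check that leaves its output unchanged. In each output cluster $S$, run the Boyer–Moore algorithm [6]. With at most $|S|$ queries it returns a node, which belongs to the clique holding a strict majority of $S$ if there is one. Query this node against all of $S$. The check uses at most $2n$ queries, and it connects every majority part by positive answers. From now on, the $P_j$ refer to the extended algorithm.

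Let $n_j=|S\cap C_j|$. The number of edges minus the number of non-edges in $S$ is
$$\tfrac12\sum_jn_j(2n_j-1-|S|).$$
Only a majority part can contribute a positive term, and that term is at most $\binom{n_j}2$. The majority parts inside $C_j$ are disjoint and connected, so their values $n_j-1$ sum to at most $P_j$. Hence
$$\Delta\ge\sum_j\left[\binom{\mu_j}2-\binom{P_j+1}2\right]\ge\frac12\sum_j(\mu_j^2-P_j^2)-n .$$

Fix $\delta\in(0,1/10)$, and call $C_j$ *large* if $\mu_j\ge\delta\theta$. There are at most $q/\delta$ large cliques. Set $z_j=P_j/\mu_j$ for these, and $z_j=0$ for the others. Then
$$\Delta\ge L_2(z)-\delta n\theta/2-n.\tag7$$

**Counting the queries.** Pack the cliques of size below $\delta^3\theta/2$ into groups of total size in $[\delta^3\theta/2,\delta^3\theta)$. Fewer than $\delta^3\theta/2$ nodes are left over. A *block* is one of these groups, or a clique of size at least $\delta^3\theta/2$.

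Apply Lemma 4 with $\eta=\delta^2$ to each large clique $C_i$ and each block made of later cliques. This is allowed because block sizes tend to infinity and every group has size at most $\eta\mu_i$. Distinct applications count distinct queries. The maxima in Lemma 4 add up to at least $\Phi(z)$, apart from the leftover nodes, which contribute at most $(q/\delta)\delta^3\theta\le n$ to $\Phi(z)$.

Let $Q'$ be the number of queries of the original algorithm. We conclude that there is a random variable $\Xi\ge0$ with
$$\Phi(z)+n\le Q'+\Xi,\qquad\mathbb E\,\Xi\le\frac q\delta\cdot6\delta^2n+4n\le7\delta Q$$
for large $q$.

**Hard budget.** Here $Q'\le Q$. Lemmas 5 and 1(b) give
$$L_2(z)\ge D_2(\mu,Q+\Xi)\ge D_2(\mu,Q)-4\,\Xi\,n^3/Q^2 .$$
Thus $\mathbb EL_2(z)\ge D_2(\mu,Q)-28\delta n\theta$.

**Expected budget.** The function $\Phi$ is convex, so $\Phi(\mathbb Ez)+n\le(1+7\delta)Q$. The same two lemmas give
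$$\mathbb EL_2(z)\ge\mathbb EL_1(z)=L_1(\mathbb Ez)\ge D_1(\mu,Q)-28\delta n\theta .$$

In both cases, (7) yields $\mathbb E[\Delta]\ge D_p(\mu,Q)-29\delta n\theta$ once $q$ and $\theta$ are large. As $\delta$ is arbitrary, this proves the first statement. The second follows from Theorem 1(b). $\square$
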